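# Tapping: The Optimal Rate for Fully Compressed Pipeline-Parallel Learning without Per-sample Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is split across $E$ workers, the activations and gradients that cross each link are often compressed. Kong et al. showed that such training converges without per-sample storage for every contractive compressor with parameter $\omega$. If all messages are compressed, their rate after $T$ rounds is $T^{-1/3}$, with a constant exponential in $E$. This paper introduces **Tapping**, **T**elescoped **A**ctivation tracking for **P**i**P**eline-parallel learn**ING**. Under the same assumptions and with the same order of memory, Tapping compresses every message and attains the rate $\sqrt{E/((1-\omega)T)}$. We prove a matching lower bound for randomized protocols that keep few samples, even if they use arbitrary encodings of finite range. The dependence on the number of rounds, the depth and the compression level is therefore optimal.

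## 1 Introduction

A model that does not fit on one device can be cut into consecutive stages, with one worker for each stage. Training then sends activations down the pipeline and their gradients back up. On slow networks this traffic dominates the running time, so the messages are compressed. We ask how much this compression must slow down convergence.

**Problem statement.** Worker $e\in\{1,\dots,E\}$, where $E\ge2$, owns an operator $a_e$ and a block $w_e$ of the weights $w=(w_1,\dots,w_E)$. The workers solve

$$\min_w\ \ell(w):=\mathbb E_{x\sim\mathcal D}\,\mathcal L(x;w),\qquad \mathcal L(x;w):=y_E\in\mathbb R,\quad y_e=a_e(y_{e-1},w_e),\quad y_0=x. \tag{1}$$

Link $e$ joins workers $e$ and $e+1$. In one *round*, each link carries one message in each direction. The goal is a point $\hat w$ with small $\mathbb E\|\nabla\ell(\hat w)\|^2$ after $T$ rounds.

**Fundamental challenges.** A compressed activation enters nonlinear operators, so even a zero-mean error biases the gradient. Each later stage may also enlarge the error, which can grow exponentially with the depth [3].

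### 1.1 Limitations in existing works

AQ-SGD [2] controls the bias by caching an activation for every training sample. Kong et al. [1] removed this cache with two algorithms, Clapping-FC and Clapping-FU. To our knowledge, their rates are the best available for general contractive compressors without such a cache. Three gaps remain.

**(L1) A slow rate or uncompressed messages.** Clapping-FC compresses everything and has rate $T^{-1/3}$. Clapping-FU has rate $T^{-1/2}$, but it sends uncompressed vectors in a constant fraction of the rounds.

**(L2) Exponential dependence on depth.** Both bounds contain powers $(1-\omega)^{-\Theta(E)}$.

**(L3) No lower bound.** It is not known which of these costs are inherent.

### 1.2 Contributions

With the other problem constants fixed, let $K\asymp E/(1-\omega)$. The exact definition is (5).

**(C1).** We propose Tapping, which extracts an exactly unbiased gradient from any contractive compressor in $O(K)$ expected rounds per sample.

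**(C2).** We prove that Tapping has rate $O(\sigma\sqrt{K/T}+K/T)$, where $\sigma^2$ is the sampling variance (Theorem 1). No factor $\log T$ appears. This resolves **(L1)** and **(L2)**.

**(C3).** We prove a lower bound of order $\sigma\sqrt{K/T}$ (Theorem 2), which resolves **(L3)**. The argument is information-theoretic and needs no linear-span or zero-respecting condition.

**Table 1.** Bounds on the expected squared gradient norm for large $T$. Only the dependence on $T$, $E$ and $\omega$ is shown, and $D$ is the dimension of a link. All three algorithms cache $O(D)$ numbers per link.

| Result | Rate | All messages compressed |
|---|---|---|
| Clapping-FC [1, Theorem 1] | $(1-\omega)^{-8(E-1)/3}\,T^{-1/3}$ | yes |
| Clapping-FU [1, Theorem 2] | $T^{-1/2}+(1-\omega)^{-2(E-1)}\,T^{-1}$ | no |
| **Tapping (Theorem 1)** | $\sqrt{E/((1-\omega)T)}$ | yes |
| **Lower bound (Theorem 2)** | $\sqrt{E/((1-\omega)T)}$ | yes |

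**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\odot$ for the entrywise product. The Jacobians of $a_e$ in its two arguments are $\nabla_1a_e$ and $\nabla_2a_e$. Logarithms have base 2, and $\log^+=\max\{\log,0\}$. For a real random variable $X$, let $\operatorname{rms}X=(\mathbb EX^2)^{1/2}$.

## 2 Prior Arts

We recall the two methods on which Tapping builds. Appendix A discusses other work.

### 2.1 Pipeline-parallel SGD

Without compression, the forward pass computes the activations $\hat y_e$ in (1). The backward pass starts from $\hat v_E=1$ and computes $\hat v_{e-1}=\nabla_1a_e(\hat y_{e-1},w_e)^{\mathsf T}\hat v_e$. Block $e$ of $\nabla\mathcal L(x;w)$ is then $\nabla_2a_e(\hat y_{e-1},w_e)^{\mathsf T}\hat v_e$. We write $\hat z(x,w)=(\hat y_e,\hat v_e)_{e=1}^{E-1}$ for the exact messages.

### 2.2 Clapping

In Clapping [1], both ends of link $e$ hold estimates $\tilde y_e$ and $\tilde v_e$. They are corrected by error feedback [4]: the sender computes a new value $y_e$ and transmits $\mathcal C(y_e-\tilde y_e)$, which both ends add to $\tilde y_e$. The same is done for $\tilde v_e$. The weights move in every round, while the sample is replaced only with probability $p$.

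Just after a replacement, the estimates still describe the old sample and the gradients are wrong. Clapping-FC makes such rounds rare by taking $p\asymp T^{-1/3}$, so it sees few samples. Clapping-FU transmits exact values in these rounds.

## 3 Tapping Algorithm

Tapping keeps the same state $z=(\tilde y_e,\tilde v_e)_{e=1}^{E-1}$. Given $(x,w)$, put $\tilde y_0=x$ and $\tilde v_E=1$. Define the *targets* $\Gamma(z)=(y_e,v_e)_{e=1}^{E-1}$ and the gradient estimate $g(z)=(g_e(z))_{e=1}^E$ by

$$y_e=a_e(\tilde y_{e-1},w_e),\qquad v_e=\nabla_1a_{e+1}(\tilde y_e,w_{e+1})^{\mathsf T}\tilde v_{e+1},\qquad g_e(z)=\nabla_2a_e(\tilde y_{e-1},w_e)^{\mathsf T}\tilde v_e. \tag{2}$$

Worker $e$ can compute $y_e$, $v_{e-1}$ and $g_e$ locally. Note that $\Gamma(\hat z)=\hat z$ and $g(\hat z)=\nabla\mathcal L(x;w)$.

**Frozen targets.** A *block* computes $\Gamma(z)$ once and then runs $m$ rounds of error feedback toward it. In each round, every sender transmits $\mathcal C(\text{target}-\text{estimate})$, and both ends add this to the estimate. All links work simultaneously. We show that a block contracts the error of the whole pipeline in a suitable weighted norm.

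**Random telescoping.** Keep $x$ and $w$ fixed, and let $z^k$ be the state after $k$ blocks. Any fixed number of blocks leaves a bias. We remove it with the randomized telescoping sum of McLeish [6] and Rhee and Glynn [7]. Draw $N$ with

$$\Pr(N\ge i)=2^{-i},\qquad i=0,1,2,\dots, \tag{3}$$

run $k_0+N$ blocks, and set

$$\hat g=g(z^{k_0})+\sum_{i=1}^N2^i\big(g(z^{k_0+i})-g(z^{k_0+i-1})\big). \tag{4}$$

> **Algorithm 1 (Tapping).** Input: $w^{(1)},T,m,k_0,\gamma$.
>
> 1. Set $S=\lfloor T/(m(k_0+2))\rfloor$ and $z=0$. From a shared seed, draw independent $N_1,\dots,N_S$ with law (3).
> 2. If $S=0$ or $\sum_nN_n>2S$, return $w^{(1)}$.
> 3. For $n=1,\dots,S$:
>    - draw a fresh sample $x^{(n)}$;
>    - starting from the current state, run $k_0+N_n$ blocks at $(x^{(n)},w^{(n)})$;
>    - form $\hat g^{(n)}$ by (4) and set $w^{(n+1)}=w^{(n)}-\gamma\hat g^{(n)}$.
> 4. Return $\hat w=w^{(n)}$ for $n$ uniform on $\{1,\dots,S\}$.

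Step 2 ensures that the algorithm never uses more than $T$ rounds.

**Memory overhead.** Worker 1 holds one sample at a time, and each link needs a constant number of activation-sized vectors. Worker $e$ accumulates its block of (4) in one weight-sized vector, which takes the place of Clapping's momentum vector.

## 4 Theoretical Analysis

### 4.1 Assumptions

We use the four assumptions of [1], with the constants of the operators merged into one number $A\ge2$.

**Assumption 1.** The gradient $\nabla\ell$ is $L$-Lipschitz. Each $a_e$ is differentiable with $\|\nabla a_e\|\le A$. For $e\ge2$, the Jacobian $\nabla a_e$ is $A$-Lipschitz.

**Assumption 2.** For every $w$, $\mathbb E\nabla\mathcal L(x;w)=\nabla\ell(w)$ and $\mathbb E\|\nabla\mathcal L(x;w)-\nabla\ell(w)\|^2\le\sigma^2$.

**Assumption 3.** Each call of a compressor satisfies $\mathbb E\|\mathcal C(q)-q\|^2\le\omega^2\|q\|^2$, where $\omega\in[0,1)$ and the expectation is over the fresh randomness of that call.

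**Assumption 4.** Independent samples satisfy $\mathbb E\|x-x'\|^2\le\varphi^2$.

If the forward and backward compressors have different parameters, $\omega$ is the larger one. Assumption 1 gives $\|\nabla\mathcal L\|\le A^E$, so we take $0<\sigma\le A^E$.

Two further numbers describe the initial point:

$$\Delta\ge\ell(w^{(1)})-\inf\ell,\qquad R_0\ge\max_{1\le e<E}A^{-e}\operatorname{rms}\|\hat y_e(x,w^{(1)})\|.$$

The second maximum is finite by Assumptions 1 and 4. In [1], the initial gap and the initial compression errors are absorbed into the constants. Fix $R\ge1+\varphi+R_0+1/L$ and define

$$\Lambda=E\log A+\log^+\frac R\sigma,\qquad K=\frac{\Lambda}{1-\omega}. \tag{5}$$

### 4.2 Tapping convergence

**Theorem 1.** *Let Assumptions 1–4 hold. Run Algorithm 1 with $m=\lceil3/(1-\omega)\rceil$, $k_0=\lceil7\Lambda\rceil$ and $\gamma=\min\{1/L,\sqrt{\Delta/(L\sigma^2S)}\}$. Then for every $T\ge1$,*

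$$\mathbb E\|\nabla\ell(\hat w)\|^2\le50\,\sigma\sqrt{\frac{L\Delta K}{T}}+408\,\frac{L\Delta K}{T}. \tag{6}$$

**Comparison with Clapping.** Fix all constants other than $E$ and $\omega$. To reach a squared gradient norm of $\varepsilon$, the leading term for Clapping-FC requires order $(1-\omega)^{-8(E-1)}\varepsilon^{-3}$ rounds. Tapping needs $O(E(1-\omega)^{-1}\varepsilon^{-2})$ rounds. It uses $O(L\Delta\sigma^2/\varepsilon^2+L\Delta/\varepsilon)$ samples, as uncompressed SGD does.

**Impact of depth.** The pipeline can still amplify an error by $A^{\Theta(E)}$. Because the error decays geometrically over the blocks, Tapping pays only the logarithm of this factor.

### 4.3 Lower bound

**Definition 1.** An *$(M,Q)$-protocol* runs for $T$ rounds, sends the messages of each round in a fixed order, and obeys the following rules.

1. The workers share a random seed and know the dimensions, the constants and the compressor. Each action of a worker is a function of these, of its own earlier evaluations, and of the messages it has received.
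2. Worker $e\ge2$ may evaluate $a_e$ and $\nabla a_e$ anywhere. Worker 1 has a buffer for $M$ samples. It may draw a fresh sample into the buffer or discard one permanently. It accesses a sample $x$ only while $x$ is in the buffer, by evaluating $a_1(x,\cdot)$ and $\nabla_2a_1(x,\cdot)$ at points of its choice.
3. Every message is $\mathcal C(q)$, where the sender freely chooses a vector $q$ of the link's dimension. At the end, worker $e$ outputs $\hat w_e$.
4. Each worker makes at most $Q$ draws and evaluations, and every nonzero $q$ has norm in $[2^{-Q},2^Q]$.

Workers may store all messages and all results of evaluations. The number $Q$ may be arbitrarily large, provided it does not depend on the dimensions. Some limit on the range is needed: a deterministic contractive compressor preserves the order of magnitude of its input, so the norm of one message could otherwise encode any string. Lemma 3 shows that restricting Tapping to a finite range makes it a $(1,Q)$-protocol at an arbitrarily small cost.

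**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Let $E\ge2$, $A\ge2$, $\omega\in[1/2,1)$, $L\ge1$, $0<L\Delta\le\sigma^2\le1$, $\varphi=R_0=1$ and $R=4$. For all positive integers $T,M,Q$, there are dimensions and a deterministic compressor satisfying Assumption 3 such that every $(M,Q)$-protocol has*

$$\mathbb E\|\nabla\ell(\hat w)\|^2\ge c_0\min\Big\{L\Delta,\ \frac{\sigma^2}{M},\ \sigma\sqrt{\frac{L\Delta K}{T}}\Big\}$$

*on some instance satisfying Assumptions 1, 2 and 4 with these constants. This holds even if only the forward messages on link 1 are compressed.*

**Corollary 1.** *In the setting of Theorem 2, let $M\le\max\{1,\sigma\sqrt{T/(L\Delta K)}\}$. Consider $(M,Q)$-protocols with $Q$ independent of the dimensions. Their minimax error over all dimensions, instances and compressors is, up to universal constant factors,*

$$\min\left\{L\Delta,\ \sigma\sqrt{\frac{L\Delta\,\big(E\log A+\log(4/\sigma)\big)}{(1-\omega)\,T}}\right\}.$$

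In particular, the leading term of Clapping-FU, which does not depend on $\omega$, cannot be matched once every message is compressed.

**Scope of the lower bound.** Theorem 2 is a worst case over compressors in high dimension, and particular compressors may do better. It concerns the forward parameter, so it is tight when the backward compressor is no coarser than the forward one. Like [1], Assumption 1 does not bound the curvature of the first stage, and the hard instance uses this freedom. If that curvature is also bounded, variance reduction becomes available, and we do not claim that the exponent $1/2$ remains optimal.

## 5 Conclusions

Under the assumptions of [1], compressing every message without per-sample storage costs a factor $\Theta(E/(1-\omega))$ in rounds over the rate of uncompressed SGD. Tapping attains this factor, and no protocol of finite range with a small sample buffer improves on it in the worst case. The results are theoretical. We have not tuned the constants or run experiments.

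# Appendix

## A More related works

**Compression in pipelines.** The analysis of TAH-Quant [12] places its hypothesis on the resulting gradient error, whereas Assumption 3 concerns only the compressor. Bakong et al. [13] obtain unbiased gradients by randomizing the backward pass, which is linear in the transmitted vector. SplitLite [14] keeps per-sample caches.

**Tools for the upper bound.** Repeated compression of a residual was used for data parallelism by Huang et al. [5], who also proved lower bounds in that setting. Randomized telescoping [6, 7] has been applied to gradients of iterative computations [8] and to biased gradient compressors [9]. Tapping applies it to the output of the entire compressed forward and backward pass. The observation that an uncompressed pipeline with frozen weights settles at the backpropagation values appears, for example, in [15].

**Tools for the lower bound.** Chains with hidden directions, soft projections and smooth progress indicators come from Carmon et al. [10] and Arjevani et al. [11]. The latter established the $\sigma/\sqrt T$ barrier for stochastic oracles. What we add is a construction in which a sample is useless until about $\Lambda$ bits per coordinate have crossed the pipeline. This produces the factor $K$.

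## B Proof of the convergence rate

### B.1 Notations and proof roadmap

Put $P=18A$ and $G=P^{2E}$. We measure states in the norm

$$|z|_*^2=\sum_{e=1}^{E-1}\Big(P^{-2e}\|\tilde y_e\|^2+P^{-2(2E-e)}\|\tilde v_e\|^2\Big).$$

Lemma 1 shows that a block is a contraction in this norm. Lemma 2 bounds the error of the estimator (4). The theorem then follows from the usual descent argument for SGD [16].

### B.2 Error propagation

**Lemma 1.** *Fix $(x,w)$ and a state $z$. Let $\hat z=\hat z(x,w)$, and let $z^+$ be the state after one block. Then:*

*(a) $|\Gamma(z)-\hat z|_*\le\frac19|z-\hat z|_*$ and $\operatorname{rms}|z^+-\hat z|_*\le\frac14|z-\hat z|_*$;*

*(b) $\|g(z)-\nabla\mathcal L(x;w)\|\le G\,|z-\hat z|_*$;*

*(c) $|\hat z(x,w)-\hat z(x',w')|_*\le\|x-x'\|+\|w-w'\|+1$ for all $(x',w')$, and $\operatorname{rms}|\hat z(x,w^{(1)})|_*\le R_0+1$ for $x\sim\mathcal D$.*

*Proof.* Let $Y_e=P^{-e}\|\tilde y_e-\hat y_e\|$ and $V_e=P^{e-2E}\|\tilde v_e-\hat v_e\|$, so that $Y_0=V_E=0$. Assumption 1 gives $\|\hat v_e\|\le A^{E-e}$. Hence, for $i\in\{1,2\}$,

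$$\big\|\nabla_ia_e(\tilde y_{e-1},w_e)^{\mathsf T}\tilde v_e-\nabla_ia_e(\hat y_{e-1},w_e)^{\mathsf T}\hat v_e\big\|\le AP^{2E-e}V_e+A^{E-e+1}P^{e-1}Y_{e-1}. \tag{7}$$

For $e=1$ this needs no smoothness of $a_1$, because $\tilde y_0=\hat y_0$.

(a) By the Lipschitz continuity of $a_e$, and by (7) at stage $e+1$, the targets satisfy

$$P^{-e}\|y_e-\hat y_e\|\le\frac APY_{e-1},\qquad P^{e-2E}\|v_e-\hat v_e\|\le\frac APV_{e+1}+\Big(\frac A{P^2}\Big)^{E-e}Y_e\le\frac AP(V_{e+1}+Y_e).$$

Thus $|\Gamma(z)-\hat z|_*\le(2A/P)|z-\hat z|_*$, which is the first claim.

Each round replaces a residual $q$ by $q-\mathcal C(q)$. Since $\omega^m\le\exp(-3)<1/8$,

$$\operatorname{rms}|z^+-\Gamma(z)|_*\le\tfrac18|z-\Gamma(z)|_*\le\tfrac18\cdot\tfrac{10}9|z-\hat z|_*.$$

The second claim follows from $\frac{10}{72}+\frac19=\frac14$.

(b) The right side of (7) is at most $AP^{2E-1}(V_e+Y_{e-1})$. Take the Euclidean norm over $e$ and use $2A\le P$.

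(c) Induction on $e$ gives

$$\|\hat y_e(x,w)-\hat y_e(x',w')\|^2\le A^{2e}\big(\|x-x'\|^2+\|w-w'\|^2\big).$$

Also $\operatorname{rms}\|\hat y_e(x,w^{(1)})\|\le A^eR_0$. Since $\sum_{e\ge1}(A/P)^{2e}\le1/4$, these inequalities bound the forward components as claimed. The backward components of any $\hat z$ have squared weighted norm at most $\sum_{e<E}(A/P)^{2(E-e)}\le1/4$. ∎

### B.3 Evaluated-gradient error

**Lemma 2.** *Fix $x$, $w$ and a starting state $z^0$, and put $r=|z^0-\hat z|_*$. Then*

$$\mathbb E\hat g=\nabla\mathcal L(x;w),\qquad\operatorname{rms}\|\hat g-\nabla\mathcal L(x;w)\|\le3.8\,G\,4^{-k_0}r,\qquad\operatorname{rms}|z^{k_0+N}-\hat z|_*\le r/4.$$

*Proof.* Extend the blocks to an infinite sequence $(z^k)$ independent of $N$. Lemma 1(a) gives $\operatorname{rms}|z^k-\hat z|_*\le4^{-k}r$, which implies the last claim.

Let $D_i=g(z^{k_0+i})-g(z^{k_0+i-1})$. By Lemma 1(b), $\operatorname{rms}\|D_i\|\le5G4^{-k_0-i}r$. By independence, $2^i\mathbf 1\{N\ge i\}D_i$ has mean $\mathbb ED_i$, and its norm has root mean square $2^{i/2}\operatorname{rms}\|D_i\|$. The series

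$$\hat g=g(z^{k_0})+\sum_{i\ge1}2^i\mathbf 1\{N\ge i\}D_i$$

therefore converges in mean square. Its mean is $\lim_k\mathbb Eg(z^k)=\nabla\mathcal L(x;w)$. Minkowski's inequality gives the second claim, because $1+5\sum_{i\ge1}(\sqrt2/4)^i<3.8$. ∎

### B.4 Convergence rate of Tapping

*Proof of Theorem 1.* Smoothness gives $\|\nabla\ell(w^{(1)})\|^2\le2L\Delta$. Since $m\le4/(1-\omega)$ and $\Lambda\ge2$, we have $m(k_0+2)\le34K$. If $S=0$, then $T<34K$ and (6) follows. Otherwise $S\ge T/(68K)$. We first analyze the run with Step 2 omitted.

Let $r_n$ be the root mean square of $|z-\hat z(x^{(n)},w^{(n)})|_*$ at the start of step $n$. We claim that $r_n\le\bar r:=4A^ER$ for all $n$. Lemma 1(c) gives this for $n=1$.

Suppose $r_n\le\bar r$. We have $G\le A^{11E}$, $16\le A^{2E}$ and $4^{k_0}\ge A^{14E}R/\sigma$. Hence $4G4^{-k_0}\bar r\le\sigma$, and Lemma 2 yields

$$\operatorname{rms}\|\hat g^{(n)}-\nabla\mathcal L(x^{(n)};w^{(n)})\|\le\sigma. \tag{8}$$

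Therefore $\operatorname{rms}\|w^{(n+1)}-w^{(n)}\|\le(A^E+\sigma)/L\le2A^E/L$. By Lemma 2, Lemma 1(c) and Assumption 4,

$$r_{n+1}\le\bar r/4+\varphi+2A^E/L+1\le3A^ER<\bar r. \tag{9}$$

This proves the claim, so (8) holds for every $n$. With Assumption 2, we get $\mathbb E\|\hat g^{(n)}-\nabla\ell(w^{(n)})\|^2\le4\sigma^2$.

Let $\bar g_n$ be the conditional mean of $\hat g^{(n)}$ given the first $n-1$ steps. Smoothness and $\gamma\le1/L$ give

$$\mathbb E\ell(w^{(n+1)})\le\mathbb E\Big[\ell(w^{(n)})-\frac\gamma2\|\nabla\ell(w^{(n)})\|^2+\frac\gamma2\|\bar g_n-\nabla\ell(w^{(n)})\|^2+\frac{L\gamma^2}2\|\hat g^{(n)}-\bar g_n\|^2\Big].$$

Summing over $n$ and inserting $\gamma$,

$$\frac1S\sum_{n=1}^S\mathbb E\|\nabla\ell(w^{(n)})\|^2\le6\sigma\sqrt{\frac{L\Delta}S}+\frac{2L\Delta}S+\max_n\mathbb E\|\bar g_n-\nabla\ell(w^{(n)})\|^2. \tag{10}$$

The last term vanishes by Lemma 2, since $x^{(n)}$ is fresh.

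Each $N_n$ has mean 1 and variance 2. By Chebyshev's inequality, Step 2 returns $w^{(1)}$ with probability at most $2/S$. Restoring Step 2 thus adds at most $4L\Delta/S$ to (10). Finally, $S\ge T/(68K)$ gives (6). ∎

### B.5 Finite range

**Lemma 3.** *Let $\iota>0$. There is a $Q$, depending only on $\iota$, $T$, $E$ and the constants of Section 4.1, with the following property. If Tapping replaces every compressor input of norm outside $[2^{-Q},2^Q]$ by zero, then it is a $(1,Q)$-protocol and satisfies (6) with $\iota$ added to the right side.*

*Proof.* Take $Q\ge2T$, which covers all draws and evaluations. In the run without Step 2, cap each $N_n$ at an integer $\bar N\ge2S$. This changes nothing on the event $\sum_nN_n\le2S$.

First replace only the inputs of norm below $\tau=2^{-Q}$. Since $\mathcal C(0)=0$, such a residual stays unchanged until its block ends. The second bound in Lemma 1(a) therefore gains an additive $\tau$, and $\operatorname{rms}|z^k-\hat z|_*\le4^{-k}r+2\tau$.

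The two inequalities in Lemma 2 then gain $O(G2^{\bar N}\tau)$ and $2\tau$ respectively. The mean of $\hat g$ becomes $\mathbb Eg(z^{k_0+\bar N})$, which is within $G(4^{-\bar N}r+2\tau)$ of $\nabla\mathcal L$. Choose $\bar N$ large and then $Q$ large. Inequality (8) and the bound $r_n\le\bar r$ persist, because $3.8<4$ and (9) has slack $A^ER$. The last term of (10) is then at most $\iota/2$.

In this run, every compressor input has root mean square norm at most $2G(\bar r+2)$. The number of inputs is bounded independently of $Q$. By Markov's inequality, for large $Q$ some input exceeds $2^Q$ with probability at most $\iota/(2A^{2E})$. Since $\|\nabla\ell\|^2\le A^{2E}$, replacing the large inputs costs at most $\iota/2$. ∎

## C Proof of the lower bound

### C.1 Notations and proof roadmap

**Step 1.** The objective is a chain of $J$ segments, each with a hidden direction. Its gradient is large until the last direction is found.

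**Step 2.** Each sample carries an *address* and a *mask*. The mask alone is independent of the hidden directions. It becomes weakly informative together with a *key*, which only the last operator holds, at that address.

**Step 3.** The stages magnify the address, so there is room for $2^{\Omega(d\Lambda)}$ addresses in dimension $d$. A message carries $O((1-\omega)d)$ bits. Hence only $O(T/K)$ keys of samples are found.

**Step 4.** Each segment needs order $J\sigma^2/(L\Delta)$ new keys.

Below, $C$ denotes universal constants. Fix a smooth nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$. Since $\Psi\ge0$ and $\Psi''$ is bounded, $(\Psi')^2\le C\Psi$. On any Euclidean space let $b(u)=1-\Psi(\|u\|)$. The first two derivatives of $b$ are bounded by $C$ in every dimension.

Put $\alpha=\sqrt{L\Delta}/(2\sigma)\le1/2$. Let $J$ be the least even integer with

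$$J\ge1024\max\big\{\alpha^2M,\ \alpha\sqrt{T/K}\big\},$$

and let $n=\lfloor J/(1024\alpha^2)\rfloor$. Then $n\ge M\ge1$, and

$$n+M\le\frac J{512\alpha^2},\qquad\frac{nJ}2\ge\frac{J^2}{4096\alpha^2}\ge\frac{256\,T}K. \tag{11}$$

The integer $d$ is chosen last and is large. It depends on the parameters of the theorem, but not on the protocol.

### C.2 The chain

Let $\theta,c\in\{\pm1\}^{J\times d}$ have rows $\theta_j$ and $c_j$. For $\xi=(\xi_1,\dots,\xi_J)\in(\mathbb R^d)^J$, put $\psi_0=1$ and

$$\rho_j=\frac{\xi_j}{\sqrt{1+\|\xi_j\|^2}},\qquad s_j=\frac{\langle\theta_j,\rho_j\rangle}{\sqrt d},\qquad\psi_j=\Psi(s_j),\qquad\chi_j=\psi_{j-1}\prod_{i=j}^J(1-\psi_i).$$

Define

$$F=-\sum_{j=1}^J\psi_{j-1}(1+s_j)+\frac14\sum_{j=1}^J\Big(\sqrt{1+\|\xi_j\|^2}-1\Big),\qquad F_0=F+\sum_{j=1}^J\chi_js_j,\qquad H_c=\sum_{j=1}^J\chi_j\,c_j\odot\rho_j.$$

Let $U_j$ be the open set on which $s_i<1/4$ for all $i\ge j$.

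**Lemma 4.** *There is a universal $C_1\ge1$ such that:*

*(a) $\nabla F$ is $C_1$-Lipschitz and $F(0)-\inf F\le2J$;*

*(b) $\|\nabla F\|\ge1/64$ wherever $s_J<1/2$;*

*(c) $\|\nabla F_0\|\le C_1\sqrt J$, $\|H_c\|\le1$ and $\|\nabla H_c\|\le C_1$;*

*(d) on $U_j$, the pair $(F_0,H_c)$ agrees with a globally defined smooth pair $(F_0^j,H_c^j)$ that depends on $(\theta,c)$ only through $\theta_1,\dots,\theta_{j-1}$ and $c_1,\dots,c_j$.*

*Proof.* (a) The map $\xi_j\mapsto\rho_j$ is 1-Lipschitz, and its second derivative is bounded by $C$. So the Hessian of $F$ is block tridiagonal with blocks of norm at most $C$. Also $F(0)=-1$ and $F\ge-2J$.

(b) Let $j$ be the first index with $s_j<1/2$, so that $\psi_{j-1}=1$. Put $u=\theta_j/\sqrt d$. Since $\Psi'\ge0$ and every $1+s_i$ is nonnegative,

$$\nabla_{\xi_j}F=-t\,(u-s_j\rho_j)+\rho_j/4\qquad\text{for some }t\ge(1+\|\xi_j\|^2)^{-1/2}.$$

If $t<3/16$, then $\|\rho_j\|>0.98$. As $\|u-s_j\rho_j\|\le1$, the gradient has norm at least $0.245-3/16>1/64$.

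If $t\ge3/16$, then $-\langle\nabla_{\xi_j}F,u\rangle\ge\frac3{16}(1-s_j^2)-s_j/4$. This concave function of $s_j$ is at least $1/64$ at both ends of $[-1,1/2]$, and hence on the whole interval.

(c) Let $X_0,\dots,X_J$ be independent Bernoulli variables with means $\psi_0,\dots,\psi_J$. Then $\chi_j$ is the probability that the last success has index $j-1$. In particular $\sum_j\chi_j\le1$, so $\|H_c\|\le1$.

Changing $X_i$ affects the last success only if all later trials fail. Hence $\sum_j|\partial\chi_j/\partial\psi_i|\le2\prod_{l>i}(1-\psi_l)$. Denote derivatives along a unit direction $\dot\xi$ by dots. By Cauchy–Schwarz and $(\Psi')^2\le C\Psi$,

$$\sum_j|\dot\chi_j|\le2\sum_i\Psi'(s_i)\|\dot\xi_i\|\prod_{l>i}(1-\psi_l)\le C\Big(\sum_i\psi_i\prod_{l>i}(1-\psi_l)\Big)^{1/2}\le C.$$

So $H_c$ and $\sum_j\chi_js_j$ have derivatives bounded by $C$. Each of the $J$ blocks of $\nabla F$ is also bounded by $C$.

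(d) On $U_j$ we have $\psi_i=0$ for all $i\ge j$. Thus $\chi_j=\psi_{j-1}$, and $\chi_i=0$ for $i>j$. After these substitutions, the only terms of $F_0$ that involve $\theta_j,\dots,\theta_J$ are $-\psi_{j-1}s_j$ and $\chi_js_j$, which cancel. The resulting formulas define $(F_0^j,H_c^j)$. ∎

### C.3 The hard instance

**Keys and masks.** For $\eta\in\{\pm1\}^J$ let $f(\eta)=\alpha\operatorname{sign}(\sum_j\eta_j)$, with $\operatorname{sign}0=0$. Given a key $k\in\{\pm1\}^d$, draw the mask $c$ with probability

$$\Pr(c\mid k)=2^{-Jd}\prod_{i=1}^d\big(1+k_if(\eta^i)\big),\qquad\eta^i=(\theta_{ji}c_{ji})_{j=1}^J. \tag{12}$$

This is a distribution because $f$ is odd and $|f|\le1/2$. If $k$ is uniform, then $c$ is uniform for every $\theta$. On the other hand, for every $k$,

$$\mathbb E[k\odot c_j\mid k]=\beta\theta_j,\qquad\beta=\frac\alpha J\,\mathbb E\Big|\sum_j\eta_j\Big|\ge\frac\alpha{\sqrt{3J}}. \tag{13}$$

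Here $\eta$ is uniform. The inequality follows from Hölder's inequality, since the sum has second moment $J$ and fourth moment at most $3J^2$.

Let $f_j$ be the average of $f$ over $\eta_{j+1},\dots,\eta_J$. Flipping $\eta_j$ changes $f$ only if the other signs sum to $\pm1$, and then changes it by $\alpha$. A sum of $l$ uniform signs takes each value with probability at most $l^{-1/2}$. Therefore

$$|f_j-f_{j-1}|^2\le2\alpha^2/J\qquad\text{for }1\le j\le J/2. \tag{14}$$

**Scales and data.** Let $\delta\le1/2$ be a small universal constant, and set

$$r=\delta^2\sigma,\qquad\mu=\delta^4\sqrt{L\Delta/J},\qquad\lambda=C_1\mu/L,\qquad\nu=\mu/(\delta\beta).$$

The hypotheses of the theorem and (13) give

$$\mu\sqrt J\le\delta^4,\qquad\lambda\le C_1\delta^2r,\qquad\nu\le4\delta r. \tag{15}$$

Let the address set $Z$ be a maximal subset of the ball of radius $\delta A$ in $\mathbb R^d$ whose pairwise distances exceed $rA^{2-E}$. Comparing volumes gives

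$$|Z|\ge(\delta A^{E-1}/r)^d\ge(2A^{E-1}/\sigma)^d\ge2^{d\Lambda/2}. \tag{16}$$

An instance is specified by $\theta$ and a key table $\kappa:Z\to\{\pm1\}^d$. To draw a sample, choose $\zeta$ uniformly from $Z$ and draw $c$ from (12) with $k=\kappa(\zeta)$. The sample is $x=\mathbf e_{\zeta,c}/2$, where the vectors $\mathbf e_{\zeta,c}$ form an orthonormal basis of the input space.

**Operators.** Only the first stage depends on its weights. We write $w$ for $w_1\in(\mathbb R^d)^J$ and start at $w^{(1)}=0$. Activations are triples $y=(y',y'',y''')\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Define

$$a_1(x,w)=\sum_{\zeta,c}b(2x-\mathbf e_{\zeta,c})\,\big(\zeta,\ \delta\lambda H_c(w/\lambda),\ 0\big)+\big(0,\ 0,\ \mu\lambda F_0(w/\lambda)\big),$$

$$a_e(y)=(Ay',\,y'',\,y''')\qquad(1<e<E),$$

$$a_E(y)=y'''-\frac\nu{\sqrt d}\sum_{\zeta\in Z}b\Big(\frac{y'-A^{E-2}\zeta}r\Big)\,b\Big(\frac{y''}r\Big)\,\langle\kappa(\zeta),y''\rangle.$$

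**Lemma 5.** *If $\delta$ is small enough, every instance $(\theta,\kappa)$ satisfies Assumptions 1, 2 and 4 with the constants of Theorem 2. Its objective is $\ell(w)=\mu\lambda F(w/\lambda)$.*

*Proof.* In each of the two sums, the summands have disjoint supports. Lemma 4(c) and (15) give $\|\nabla a_1\|\le C\delta A\le A$. The middle stages are linear with norm $A$. The last stage has gradient norm at most $1+C\nu\le2$ and Hessian norm at most $C\nu/r\le2$.

On a sample, $\|y''\|\le\delta\lambda\le r/4$, so both cutoffs equal 1 in the summand for its address. Therefore

$$\mathcal L(x;w)=\mu\lambda F_0(w/\lambda)-\frac{\mu\lambda}{\beta\sqrt d}\,\big\langle\kappa(\zeta),H_c(w/\lambda)\big\rangle.$$

By (13), the mean of this loss is $\mu\lambda(F_0-\sum_j\chi_js_j)=\mu\lambda F$, evaluated at $w/\lambda$. So $\nabla\ell$ has Lipschitz constant $C_1\mu/\lambda=L$. The initial gap is at most $2J\mu\lambda=2C_1\delta^8\Delta\le\Delta$.

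The distribution has finite support, so the sample gradient is unbiased. Only the second term of $\mathcal L$ is random, and its gradient has norm at most $C_1\mu/\beta=C_1\delta\nu\le\sigma$. Any two samples are within distance 1. Finally, at $w=0$ we have $\|\hat y_e\|\le\delta A^e+\mu\lambda\le A^e$, so $R_0=1$ is valid. ∎

**The compressor.** Let $p=\lfloor3/(4(1-\omega^2))\rfloor$. Then $p\ge1$ and $p\ge3/(16(1-\omega))$. Split the $2d+1$ coordinates into $p$ groups of size at most $d'=\lceil(2d+1)/p\rceil$. For each group, fix a $\frac14$-net of its unit ball with at most $9^{d'}$ points.

Set $\mathcal C(0)=0$. For $q\ne0$, let $\bar q$ be its restriction to a group of largest norm, and let $t$ be the integer with $2^{t-1}<\|\bar q\|\le2^t$. Let $\mathcal C(q)$ be a point nearest to $\bar q$ in $2^t$ times the net of that group. Then $\|\mathcal C(q)-\bar q\|\le\|\bar q\|/2$, and so

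$$\|\mathcal C(q)-q\|^2\le\|q\|^2-\tfrac34\|\bar q\|^2\le\Big(1-\frac3{4p}\Big)\|q\|^2\le\omega^2\|q\|^2.$$

For large $d$, the number of outputs on the inputs allowed by Definition 1 is at most

$$1+p\,(2Q+p+2)\,9^{d'}\le2^{35(1-\omega)d}. \tag{17}$$

### C.4 Few keys are found

Fix a protocol and its seed. Choose $\theta$ and all entries of $\kappa$ independently and uniformly. Generate in advance the $Q$ samples $(\zeta^t,c^t)$ that the protocol may draw.

Worker $E$ *visits* an address $\zeta$ when it evaluates $a_E$ at a point with $\|y'-A^{E-2}\zeta\|\le r/2$. An evaluation visits at most one address. Its answer depends on $\kappa$ only through the key of that address.

**Lemma 6.** *With probability tending to 1 as $d\to\infty$, uniformly over protocols and seeds, the addresses $\zeta^1,\dots,\zeta^Q$ are distinct and at most $210T/K$ of them are visited.*

*Proof.* A repeated address has probability at most $Q^2/|Z|$. By (16), this is at most $2^{-d\Lambda/3}$ for large $d$.

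Condition on $\kappa$. The addresses remain independent and uniform. The operators $a_2,\dots,a_E$ are now fixed, so all actions of workers $2,\dots,E$ are determined by the $T$ forward messages on link 1. By (17), the set of visited addresses belongs to a fixed family of at most $2^{35(1-\omega)dT}$ sets, each of size at most $Q$.

Let $h=\lfloor210T/K\rfloor+1$. A fixed set in this family contains $\zeta^t$ for at least $h$ indices $t$ with probability at most

$$(Q^2/|Z|)^h\le2^{-hd\Lambda/3}\le2^{-70(1-\omega)dT}.$$

A union bound over the family completes the proof. ∎

### C.5 Each segment needs many keys

Condition on distinct addresses $\zeta^1,\dots,\zeta^Q$ and on the values of $\kappa$ at all other addresses. Then $\theta$ is still uniform. Given $\theta$, the pairs $(k^t,c^t)$ with $k^t=\kappa(\zeta^t)$ are independent. Each has density $\prod_i(1+k_if(\eta^i))$ with respect to the uniform law.

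List the actions of all workers in a fixed causal order. Sample $t$ is *opened* as soon as it has been drawn and its address has been visited. An action opens at most one sample.

We define a *modified run* with phases $j=1,\dots,J/2$. Phase $j$ ends when $jn$ samples have been opened in total. During phase $j$, the evaluations of worker 1 are answered with $(F_0^j,H_c^j)$ in place of $(F_0,H_c)$. The run stops when the protocol ends, when phase $J/2$ ends, or when an action would violate Definition 1.

Let $\mathcal B_j$ be the event that, in phase $j$ of the modified run, worker 1 evaluates at or outputs a point $w$ with $w/\lambda\notin U_j$.

**Lemma 7.** *For $1\le j\le J/2$, we have $\Pr(\mathcal B_j)^2\le(Q+1)J\exp(-d/64)$.*

*Proof.* Fix $\theta_1,\dots,\theta_{j-1}$. By Lemma 4(d), the modified run up to the end of phase $j$ is a deterministic decision tree that does not depend on $\theta_j,\dots,\theta_J$. It reads $k^t$ when $\zeta^t$ is first visited. When sample $t$ is evaluated in phase $l\le j$, it reads, in order, those of $c^t_1,\dots,c^t_l$ that are still unread. The probability of a leaf is the product, over $t$, of the marginal probabilities of the values read from sample $t$.

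*A reference law.* Let $\mathbb P_0$ be the law obtained by replacing $f$ with $f_{j-1}$ in the density of every pair. Under both laws the mask alone is uniform. For $l<j$, the tuple $(k,c_1,\dots,c_l)$ has density $\prod_i(1+k_if_l(\eta^i))$ under both laws.

Call sample $t$ *informative* if both $k^t$ and $c^t_j$ have been read. The likelihood ratio of a leaf is then

$$W=\prod_{t\text{ informative}}\ \prod_{i=1}^d\frac{1+k^t_if_j(\eta^{t,i})}{1+k^t_if_{j-1}(\eta^{t,i})}, \tag{18}$$

where $\eta^{t,i}$ is the vector $\eta^i$ of sample $t$.

An informative sample was evaluated in phase $j$. Either it was in the buffer when that phase began, or it was drawn, and hence opened, during the phase. So there are at most $M+n$ informative samples.

*The second moment of $W$.* A sample becomes informative when the later of $k^t$ and $c_j^t$ is read. Under $\mathbb P_0$, given the past, the $d$ coordinates of this variable are independent. Factor $i$ in (18) is the ratio of the two conditional laws of coordinate $i$, so its conditional mean is 1.

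By (14) and $|f_{j-1}|\le1/2$, the factor differs from 1 by at most $\sqrt{8\alpha^2/J}$. Its conditional second moment is therefore at most $1+8\alpha^2/J$. Let $I$ be the current number of informative samples. It follows that $W^2(1+8\alpha^2/J)^{-dI}$ is a $\mathbb P_0$-supermartingale along the tree. By (11), for every $\theta$,

$$\mathbb E_0W^2\le\exp\big(8\alpha^2d(M+n)/J\big)\le\exp(d/64).$$

*Change of measure.* Under $\mathbb P_0$, the leaf is independent of the uniform rows $\theta_j,\dots,\theta_J$. For a fixed point and $i\ge j$, Hoeffding's inequality and $\|\rho_i\|\le1$ give $\Pr(s_i\ge1/4)\le\exp(-d/32)$. Worker 1 uses at most $Q+1$ points, so $\mathbb P_0(\mathcal B_j)\le(Q+1)J\exp(-d/32)$.

Apply Cauchy–Schwarz jointly over the leaf and these rows:

$$\Pr(\mathcal B_j)^2=\big(\mathbb E_0[W\mathbf 1_{\mathcal B_j}]\big)^2\le\mathbb E_0W^2\cdot\mathbb P_0(\mathcal B_j)\le(Q+1)J\exp(-d/64).$$

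The bound holds for every choice of the fixed rows, which proves the lemma. ∎

### C.6 The minimax rate

*Proof of Theorem 2.* The numbers $J$ and $Q$ do not depend on $d$. By Lemmas 6 and 7, for large $d$, with probability at least $1/2$ the conclusion of Lemma 6 holds for the true run and no event $\mathcal B_j$ occurs in the modified run. Consider this event.

The sets $U_j$ are open, so Lemma 4(d) applies to Jacobians as well as values. By induction over the actions, the two runs coincide for as long as the modified run lasts. The true run opens at most $210T/K$ samples, which is less than $nJ/2$ by (11). The protocol therefore produces its output during some phase $j\le J/2$.

Since $\mathcal B_j$ does not occur, $\hat w/\lambda\in U_j$, and in particular $s_J<1/4$. Lemmas 4(b) and 5 give $\|\nabla\ell(\hat w)\|\ge\mu/64$.

All bounds are uniform in the seed. Averaging over the seed and over $(\theta,\kappa)$, we find an instance with

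$$\mathbb E\|\nabla\ell(\hat w)\|^2\ge\frac{\mu^2}{2\cdot64^2}=\frac{\delta^8L\Delta}{8192\,J}.$$

Now use $J\le2+1024\max\{\alpha^2M,\alpha\sqrt{T/K}\}$ and $\alpha^2=L\Delta/(4\sigma^2)$ to obtain the stated bound. Compression was used only in Lemma 6, and only for the forward messages on link 1. ∎

*Proof of Corollary 1.* Let $X=\sigma\sqrt{L\Delta K/T}$. The condition on $M$ and $\sigma^2\ge L\Delta$ give $\sigma^2/M\ge\min\{L\Delta,X\}$. The lower bound thus follows from Theorem 2.

If $X\ge L\Delta$, returning $w^{(1)}$ has error at most $2L\Delta$. Otherwise $K/T\le1$, so $L\Delta K/T\le X$. Lemma 3 with $\iota=X$ then gives a $(1,Q)$-protocol with error at most $459X$. ∎
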